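\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Rp}{\mathbb R_{\ge0}}
\newcommand{\EE}{\mathbb E}
\newcommand{\B}{\bar{\mathcal B}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\co}{co}

\begin{document}

\title[Sharp Safety Bounds for Stochastic Hybrid Systems]{Sharp Safety Bounds from Barrier Certificates for Stochastic Hybrid Systems with Nonlinear Rates and Adaptive Jump Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work deals with the finite-horizon safety of stochastic hybrid systems whose flows are driven by Brownian motions and Poisson processes, and whose random jumps occur at sampling instants. We assume that a control barrier certificate (CBC) is given, and that its expected closed-loop growth along flows and at jumps is bounded by two Lipschitz functions of its own value. We determine the smallest bound on the probability of unsafety that follows from these two rates and the levels of the CBC. The rates need not be affine, convex or contractive, and no dwell-time inequality is imposed. Jump times may be selected on-line by the environment or by the controller, and safety may be required at sampling instants or at all times. We first construct an augmented control barrier certificate by a backward recursion on functions of one variable. We then show that its bound is approached by planar systems with a quadratic CBC. For affine rates and jumps selected by the environment, we obtain an explicit formula, a necessary and sufficient dwell-time condition for a nontrivial guarantee on every horizon, and the exact decay rate of that guarantee.
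\end{abstract}

\maketitle

\section{Introduction}

This work is motivated by the loss incurred when a barrier certificate of a stochastic hybrid system (SHS) is converted into a safety probability. Barrier certificates \cite{PJP} prove safety without gridding the state space. Finding one is expensive, so it is natural to ask for the best guarantee that a given certificate can deliver.

For SHSs with flows and jumps, Lavaei, Soudjani and Frazzoli \cite[Theorem 4.3]{LSF} start from a control barrier certificate (CBC) $\B$ with the affine bounds $\mathcal L\B\le-\kappa_1\B+\gamma_1$ along flows and $\EE\B(x^+)\le\kappa_2\B(x)+\gamma_2$ at jumps. Following \cite{SGZ}, they add a counter to the state. They multiply $\B$ by an exponential weight in this counter to get an augmented control barrier certificate (ACBC), and then apply Kushner's inequality \cite{Kushner}. Their construction requires $\ln\kappa_2<\kappa_1t$ for every admissible dwell time $t$, together with a separation of weighted levels. It excludes the case $\kappa_1\le0$, $\kappa_2\ge1$, and its guarantee covers sampling instants only. An extension to networks, again based on weights and Kushner's inequality, appears in \cite{Zaker}.

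Finite-horizon bounds for purely discrete or purely continuous dynamics have been refined in \cite{Santoyo,XueD,XueC,Chen}. Time-varying certificates are studied in \cite{Mazouz}, and certificates for contact-based SHSs in \cite{Xia}. The converse theorem in \cite{XueConv} shows that a uniformly elliptic diffusion on a regular domain has \emph{some} nearly exact certificate. These results do not determine how much a \emph{given} CBC of an SHS implies.

Our main contribution is to answer this question for arbitrary Lipschitz rates, $\mathcal L\B\le\phi(\B)$ and $\EE\B(x^+)\le\psi(\B(x))$, with $\phi(0)\ge0$ and $\psi\ge0$. Theorem~\ref{thm:main} constructs an ACBC without any of the side conditions above. It covers the time between samples and allows jump times to be chosen on-line. It also shows that no smaller bound holds for all SHSs with the same rates, levels and timing constraints. For the model of \cite{LSF}, Section~\ref{sec:comp} evaluates this bound explicitly and gives the exact dwell-time condition. Throughout, sharpness refers to these data. Further knowledge of a particular system may give a better bound.

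The closest sharp result that we know is the generalized Ville inequality of Koolen, P\'erez-Ortiz and Lardy \cite{KPL}, for a supermartingale between a deterministic monotone floor and threshold. For affine rates and a single known jump sequence, the product in Theorem~\ref{thm:affine} is essentially theirs after a change of variables, and its extremal process is their ``floor-hugger''. Our work goes further in three directions. First, we treat nonlinear rates, for which that change of variables is unavailable. Second, we treat adaptive jump times, which can be strictly worse than every fixed sequence. Third, our extremal examples are time-invariant SHSs with Lipschitz coefficients. We borrow the use of convex envelopes and two-point bets from gambling theory \cite{DS}, and the smoothing of a monotone scheme from Krylov \cite{Krylov}.

\section{Stochastic Hybrid Systems}

\subsection{Notation and Preliminaries}
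We write $a_+=\max\{a,0\}$, and $\|\cdot\|$ for the supremum norm. The greatest convex minorant of $g:\Rp\to[0,1]$ is $\co g$. For $b\in(0,\infty]$ we put
\[
C_bf=\co\big(f\one_{[0,b)}\big).
\]
The set of convex, Lipschitz, compactly supported functions $\Rp\to[0,1]$ is $\mathcal W$. Its members are nonincreasing. We need the following elementary facts.

\begin{lemma}\label{lem:env}
Let $f:\Rp\to[0,1]$ be $\ell$-Lipschitz, and let $g=f\one_{[0,b)}$ have compact support.
\begin{enumerate}
\item[(i)] $C_bf\in\mathcal W$, with Lipschitz constant at most $\ell'=\max\{\ell,1/b\}$.
\item[(ii)] For each $\mu\ge0$ there is a random variable $Y\ge0$ with at most two values such that $\EE Y=\mu$ and $\EE g(Y)=C_bf(\mu)$.
\item[(iii)] If $f\le\tilde f+c$ with $c\ge0$, then $C_bf\le C_b\tilde f+c$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $(f(0)-\ell'y)_+\le C_bf(y)\le g(y)$, with equality at $0$. This gives (i). For (ii), let $g$ vanish on $[R,\infty)$. If $\mu\ge R$, take $Y=\mu$. The convex envelope of $g|_{[0,R]}$, extended by zero, is convex and therefore equals $C_bf$. Its value at $\mu<R$ is the infimum of $\EE g(Y)$ over two-valued $Y\in[0,R]$ with mean $\mu$ \cite[Corollary 17.1.5]{Rock}. The infimum is attained because $g$ is lower semicontinuous. For (iii), note that $C_bf-c$ is a convex minorant of $\tilde f\one_{[0,b)}$.
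\end{proof}

\subsection{Stochastic Hybrid Systems}
We use the class of systems in \cite[Definition 2.1]{LSF}.

\begin{definition}
An SHS $\Sigma$ with state $x\in\R^n$, input $\nu$ and sampling time $\tau>0$ consists of the flow and jump dynamics
\[
\mathsf dx=f_1(x,\nu)\,\mathsf dt+\sigma(x)\,\mathsf d\mathbb W_t+\rho(x)\,\mathsf d\mathbb P_t,
\qquad x^+=f_2(x,\nu,\varsigma).
\]
The maps $f_1,\sigma,\rho,f_2$ are globally Lipschitz. The Brownian motion $\mathbb W$, the finitely many Poisson processes $\mathbb P^j$ with rates $\lambda_j$, and the i.i.d.\ jump noises $\varsigma$ are mutually independent.
\end{definition}

If $\rho_j$ denotes the $j$-th column of $\rho$, the generator of the flow is
\[
\mathcal L^\nu F=\partial_xF\,f_1(x,\nu)+\tfrac12\mathsf{Tr}(\sigma\sigma^\top\partial_{x,x}F)+\sum_j\lambda_j\big(F(x+\rho_j(x))-F(x)\big).
\]

\subsection{Augmented Stochastic Hybrid Systems}
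We record the timing constraints and the horizon in a graph.

\begin{definition}
A \emph{schedule graph} $\mathcal G$ is a finite directed acyclic graph whose nodes are all reachable from a root $v_0$. Each node has at most one outgoing \emph{flow edge} and at most one outgoing \emph{jump edge}. The root has a flow edge $e_0$ and no jump edge. Each node with two outgoing edges belongs either to the environment or to the controller.

The \emph{augmented SHS} has states $(x_k,v_k)$. At each step an edge $(v_k,v_{k+1})$ is taken, and the owner of $v_k$ selects it when there is a choice. Along a flow edge $\Sigma$ flows for time $\tau$, and along a jump edge it jumps. The run ends at a node without outgoing edges, called a sink.
\end{definition}

Selections may be randomized and may depend on the whole past, but not on future noise. We write $\mathcal F_k$ for the information available at the start of transition $k$, including the selected edge.

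The augmented system of \cite[Definition 2.3]{LSF}, with dwell times in $\{q_1\tau,\dots,q_2\tau\}$, $1\le q_1\le q_2$, and a horizon of $\mathcal T\ge1$ transitions, corresponds to the following graph $\mathcal G_{\mathcal T}$. Its root is $(0,0)$. A node $(k,z)$ with $k<\mathcal T$ has a flow edge to $(k+1,z+1)$ if $z<q_2$, and a jump edge to $(k+1,0)$ if $z\ge q_1$. All choices belong to the environment. Counting only flow edges in $k$ gives a horizon in physical time. A known jump sequence corresponds to a path.

Let $X_0,X_u\subseteq\R^n$ be the initial and unsafe sets. A run is unsafe in the \emph{sampled} sense if some $x_k$ lies in $X_u$. It is unsafe in the \emph{continuous-time} sense if this happens or if some flow visits $X_u$.

\section{Augmented Control Barrier Certificates}

We normalize the ACBC of \cite{LSF} so that its initial level is the probability bound itself. Let $A_k$ be the event that transition $k$ avoids $X_u$, if this transition is a flow and safety is meant in continuous time. Otherwise, let $A_k$ be the sure event.

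\begin{definition}\label{def:acbc}
A function $\mathcal B(x,v)\in[0,1]$ is an ACBC of level $\delta$ under a given controller if $\mathcal B(\cdot,v_0)\le\delta$ on $X_0$, $\mathcal B(\cdot,v)=1$ on $X_u$ for all $v$, and
\begin{equation}\label{eq:acbc}
\EE\big[(1-\mathcal B(x_{k+1},v_{k+1}))\one_{A_k}\mid\mathcal F_k\big]\ge1-\mathcal B(x_k,v_k)
\end{equation}
at every transition, for every behavior of the environment.
\end{definition}

The next statement is a form of Ville's inequality \cite{Ville}.

\begin{theorem}\label{thm:ville}
If an ACBC of level $\delta$ exists, a run from $X_0$ is unsafe with probability at most $\delta$.
\end{theorem}

\begin{proof}
By \eqref{eq:acbc}, the process $(1-\mathcal B(x_k,v_k))\prod_{j<k}\one_{A_j}\one_{\{x_j\notin X_u\}}$, frozen at the end of the run, is a submartingale. It starts at $1-\delta$ or above, and its final value is at most the indicator of a safe run.
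\end{proof}

\section{Construction of ACBC}

We first state our assumption on the original system.

\begin{definition}\label{def:cbc}
Let $0\le\bar\alpha<\bar\eta$, and let $\phi,\psi:\Rp\to\R$ be $L$-Lipschitz with $\phi(0)\ge0$ and $\psi\ge0$. A $C^2$ function $\B:\R^n\to\Rp$ is a CBC with data $(\bar\alpha,\bar\eta,\phi,\psi)$ if $\B\le\bar\alpha$ on $X_0$, $\B\ge\bar\eta$ on $X_u$, and there is an input law under which the closed loop is well posed and
\begin{align}
\mathcal L^{\nu(t)}\B(x(t))&\le\phi(\B(x(t)))&&\text{along flows},\label{eq:flow}\\
\EE[\B(x_{k+1})\mid\mathcal F_k]&\le\psi(\B(x_k))&&\text{at jumps}.\label{eq:jump}
\end{align}
\end{definition}

The conditions of \cite[Definition 4.1]{LSF}, imposed on the inputs actually applied, are the case
\begin{equation}\label{eq:affine}
\phi(y)=\gamma_1-\kappa_1y,\quad\psi(y)=\kappa_2y+\gamma_2,\qquad\kappa_1\in\R,\ \kappa_2>0,\ \gamma_1,\gamma_2\ge0.
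\end{equation}

To treat both notions of safety together, set $b=\infty$ for sampled safety and $b=\bar\eta$ for continuous-time safety. For $\Delta>0$ with $L\Delta\le1/2$, define
\[
\Psi_\Delta(y)=y+\Delta\phi(y),\qquad T_\Delta W=C_b(W\circ\Psi_\Delta).
\]
The map $\Psi_\Delta$ is increasing and $(1+L\Delta)$-Lipschitz, and $\Psi_\Delta(y)\ge(1-L\Delta)y$. The following lemma describes one flow period. It replaces the estimate of the mean of $\B$ used in \cite{LSF}.

\begin{lemma}\label{lem:flow}
Let $W\in\mathcal W$ vanish on $[\bar\eta,\infty)$. There is $SW\in\mathcal W$ with
\begin{equation}\label{eq:rate}
\|T_{\tau/N}^NW-SW\|=O(N^{-1/2})\qquad(N\to\infty).
\end{equation}
If transition $k$ is a flow satisfying \eqref{eq:flow}, and $Y_t$ is the value of $\B$ at time $t\in[0,\tau]$ of this flow, then
\begin{equation}\label{eq:flowbound}
\EE\big[W(Y_\tau)\one_{\{Y_t<b\ \forall t\le\tau\}}\mid\mathcal F_k\big]\ge SW(Y_0).
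\end{equation}
\end{lemma}

\begin{proof}
Below, $K$ denotes constants depending only on $W,\phi,L,\tau,\bar\eta$. Put $\Delta=\tau/N$ and $W_j=T_\Delta^jW$ for $j\le N$. By Lemma~\ref{lem:env}(i), these functions are $K$-Lipschitz. They vanish on $[b,\infty)$ and on $[R,\infty)$, where $R=\bar\eta e^{2L\tau}$. Since $C_bW_j=W_j$, Lemma~\ref{lem:env}(iii) gives
\begin{equation}\label{eq:step}
\|W_{j+1}-W_j\|\le\|W_j\circ\Psi_\Delta-W_j\|\le K\Delta .
\end{equation}

\emph{Smoothing.} Fix a smooth probability density $\omega$ with compact support in $(0,1)$. For $\varepsilon>0$, let
\[
V_j(y)=\int W_j(y+\varepsilon r)\,\omega(r)\,\mathsf dr .
\]
Then $V_j\in\mathcal W$ is smooth, $W_j-K\varepsilon\le V_j\le W_j$, and $\|V_j''\|\le K/\varepsilon$. By \eqref{eq:step}, also $\|V_{j+1}'-V_j'\|\le K\Delta/\varepsilon$. We have $W_{j+1}\le W_j\circ\Psi_\Delta$ and $|\Psi_\Delta(y+\varepsilon r)-\Psi_\Delta(y)-\varepsilon r|\le L\varepsilon\Delta$. Hence, on $[0,R]$,
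\[
V_{j+1}\le V_j\circ\Psi_\Delta+K\varepsilon\Delta\le V_j+\Delta\phi V_j'+K\Delta(\varepsilon+\Delta/\varepsilon).
\]
Let $V(s,\cdot)$, $s\in[0,\tau]$, interpolate linearly between the values $V(j\Delta,\cdot)=V_j$. Away from the points $s=j\Delta$,
\begin{equation}\label{eq:sub}
\partial_sV\le\phi\,\partial_yV+K(\varepsilon+\Delta/\varepsilon),\qquad|\partial_s\partial_yV|\le K/\varepsilon .
\end{equation}
These inequalities also hold for $y>R$, where $V=0$.

\emph{Convergence.} Let $\Delta'=\tau/N'$ be another step size, and put $\beta=\varepsilon+(\Delta+\Delta')/\varepsilon$. By \eqref{eq:sub} and convexity,
\begin{align*}
V(s+\Delta',y)&\le V(s,y)+\Delta'\phi(y)\partial_yV(s,y)+K\Delta'\beta\\
&\le V(s,\Psi_{\Delta'}(y))+K\Delta'\beta .
\end{align*}
The left side is convex in $y$ and vanishes on $[b,\infty)$. Therefore $V(s+\Delta',\cdot)\le T_{\Delta'}V(s,\cdot)+K\Delta'\beta$. Iterating with Lemma~\ref{lem:env}(iii) gives $T_\Delta^NW\le T_{\Delta'}^{N'}W+K\beta$. Choose $\varepsilon=\sqrt{\Delta+\Delta'}$ and exchange the roles of $N$ and $N'$. We obtain
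\[
\|T_\Delta^NW-T_{\Delta'}^{N'}W\|\le K\sqrt{\Delta+\Delta'},
\]
which proves \eqref{eq:rate}. The limit lies in $\mathcal W$ by the uniform bounds above.

\emph{The estimate.} Since $V$ is convex and nonincreasing in $y$, the formula for the generator and \eqref{eq:flow} give
\[
\mathcal L^\nu\big(V(s,\cdot)\circ\B\big)\ge\partial_yV(s,\B)\,\mathcal L^\nu\B\ge\partial_yV(s,\B)\,\phi(\B)
\]
along the flow. Take $\varepsilon=\sqrt\Delta$. By It\^o's formula and \eqref{eq:sub}, the process $V(\tau-t,Y_t)+Kt\sqrt\Delta$ is a local submartingale. It is bounded, so it is a submartingale. Stop it at $\tau$ or at the first time when $Y_t\ge b$, where $V$ vanishes. Since $V(0,\cdot)\le W$, the left side of \eqref{eq:flowbound} is at least $W_N(Y_0)-K\sqrt\Delta$. Now let $N\to\infty$.
\end{proof}

We define functions on $\Rp$ backwards along $\mathcal G$. For an edge $e=(v,v')$, let
\begin{equation}\label{eq:rec1}
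F_e=\begin{cases}SW_{v'},&\text{if $e$ is a flow edge},\\ W_{v'}\circ\psi,&\text{if $e$ is a jump edge}.\end{cases}
\end{equation}
At a sink let $F_v=1$. At a controller node let $F_v$ be the pointwise maximum of $F_e$ over the outgoing edges, and at every other node let it be the minimum. Finally, put
\begin{equation}\label{eq:rec2}
g_v=F_v\one_{[0,\bar\eta)},\qquad W_v=\co g_v,\qquad\delta^*=1-F_{v_0}(\bar\alpha).
\end{equation}
By Lemmas~\ref{lem:env} and \ref{lem:flow}, the recursion is well defined. We can now state the main result.

\begin{theorem}\label{thm:main}
Fix a schedule graph, a sampling time $\tau$, data $(\bar\alpha,\bar\eta,\phi,\psi)$ as in Definition~\ref{def:cbc}, and either notion of safety.
\begin{enumerate}
\item[(a)] Let $\B$ be a CBC with these data for an SHS $\Sigma$. At each of its nodes, let the controller select an edge maximizing $F_e(\B(x_k))$. Then
\[
\mathcal B(x,v)=1-g_v(\B(x))
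\]
is an ACBC of level $\delta^*$. Hence a run from $X_0$ is unsafe with probability at most $\delta^*$, whatever the environment does.
\item[(b)] For every $\epsilon>0$ there are an SHS on $\R^2$ without inputs, sets $X_0=\{x_0\}$ and $X_u$, and a selection rule for the environment with the following properties. The square of the first coordinate is a CBC with the given data. Whatever edges the controller selects, the run is unsafe with probability at least $\delta^*-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
On $X_u$ we have $\mathcal B=1$. On $X_0$ we have $\mathcal B(\cdot,v_0)\le\delta^*$, because $F_{v_0}\in\mathcal W$ is nonincreasing and $\bar\alpha<\bar\eta$. Let $e=(v,v')$ be the edge of transition $k$, and put $y_k=\B(x_k)$. Then
\[
\EE[g_{v'}(y_{k+1})\one_{A_k}\mid\mathcal F_k]\ge\EE[W_{v'}(y_{k+1})\one_{A_k}\mid\mathcal F_k]\ge F_e(y_k)\ge g_v(y_k).
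\]
For a flow, the middle inequality follows from \eqref{eq:flowbound}. For a jump, it follows from Jensen's inequality, \eqref{eq:jump} and the monotonicity of $W_{v'}$. The last inequality holds for the selected edge at a controller node, and for every edge at any other node. This proves \eqref{eq:acbc}, and Theorem~\ref{thm:ville} applies.
\end{proof}

\begin{proof}[Proof of (b)]
We build a finite chain that attains a discretized recursion, and then realize it as an SHS. Let $M$ be a large integer, and put $N=M^3$, $\Delta=\tau/N$ and $J=N-2M^2$.

\emph{Step 1: a refined graph.} Subdivide each flow edge into $J$ \emph{short edges}, and call the new nodes \emph{inner}. Put $\Psi_e=\Psi_\Delta$ on short edges and $\Psi_e=\psi$ on jump edges. For an edge $e=(u,u')$ of the refined graph, define
\[
\hat F_e=(\co\hat g_{u'})\circ\Psi_e .
\]
At original nodes, define $\hat F_u$ and $\hat g_u$ from these functions as before. At an inner node with outgoing edge $e$, let $\hat g_u=\hat F_e\one_{[0,b)}$.

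On the original nodes, this is the recursion \eqref{eq:rec1}--\eqref{eq:rec2} with $SW$ replaced by $(T_\Delta^{J-1}W)\circ\Psi_\Delta$. By \eqref{eq:rate} and \eqref{eq:step}, the two differ by $O(1/M)$ for each fixed $W$. All operations in the refined recursion are nonexpansive in $\|\cdot\|$. Backward induction therefore gives
\begin{equation}\label{eq:conv}
\hat g_{v_0}(\bar\alpha)\to1-\delta^*\qquad(M\to\infty).
\end{equation}

\emph{Step 2: a finite chain.} Consider pairs $(u,y)$ of a node and a level $y\ge0$. At an environment node, the \emph{permitted} edge is the one minimizing $\hat F_e(y)$, with ties resolved in favor of the jump. At other nodes all outgoing edges are permitted. A \emph{move} along $e=(u,u')$ leads to $(u',Y)$, where $Y$ is given by Lemma~\ref{lem:env}(ii) and satisfies
\begin{equation}\label{eq:move}
\EE Y=\Psi_e(y),\qquad\EE\hat g_{u'}(Y)=\hat F_e(y).
\end{equation}
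Fix one such law for each $(e,y)$. Then only finitely many pairs are reachable from $(v_0,\bar\alpha)$.

Let $\mathcal Z$ consist of the triples $(u,y,r)$, with $(u,y)$ reachable and $r\in\{0,\dots,N-1\}$, and of an absorbing state $\dagger$ of level $0$. We define two transition kernels on $\mathcal Z$.
\begin{itemize}
\item The \emph{tick} kernel $Q_1$ increases $r$ by one modulo $N$. If $M^2\le r<N-M^2$ before the tick, the tick is \emph{working}. It moves along the permitted short edge, or to $\dagger$ if there is none. Otherwise the tick is \emph{idle}. It keeps $(u,y)$ with probability $1-L\Delta$, and leads to $\dagger$ with probability $L\Delta$.
\item The \emph{jump} kernel $Q_2$ keeps $r$. It moves along the permitted jump edge, or to $\dagger$ if there is none.
\end{itemize}
From level $y$, the mean of the next level is at most $\Psi_\Delta(y)$ under $Q_1$, and at most $\psi(y)$ under $Q_2$.

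Call a state \emph{failed} if $y\ge\bar\eta$ at an original node, or $y\ge b$ at an inner node. Put $\hat g(u,y,r)=\hat g_u(y)$ and $\hat g(\dagger)=0$. At a state that is not failed, every permitted edge has $\hat F_e(y)\le\hat g_u(y)$. Thus \eqref{eq:move} gives
\begin{equation}\label{eq:super}
Q_1\hat g\le\hat g\quad\text{and}\quad Q_2\hat g\le\hat g\qquad\text{at all states that are not failed.}
\end{equation}

\emph{Step 3: a planar SHS.} Let $\B$ be the square of the first coordinate. Place each $s\in\mathcal Z$, of level $y_s$, at the point $\xi_s=(\sqrt{y_s},i_s)$, where the $i_s$ are distinct integers. For $\Lambda>2$, the functions $\chi_s(x)=(1-\Lambda|x-\xi_s|)_+$ have disjoint supports. We choose $\Lambda$ so large that
\begin{equation}\label{eq:tent}
\chi_s(x)\Psi(y_s)\le\Psi(\B(x))\qquad\text{for all $x$, $s$ and $\Psi\in\{\Psi_\Delta,\psi\}$.}
\end{equation}
This is possible: the inequality is trivial when $\Psi(y_s)=0$, and otherwise it follows for large $\Lambda$ because $\Psi\circ\B$ is nonnegative and locally Lipschitz.

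For a map $m:\mathcal Z\to\mathcal Z$, let $\Gamma_m(x)=\sum_s\chi_s(x)\xi_{m(s)}$. This function is globally Lipschitz and sends $\xi_s$ to $\xi_{m(s)}$. Define probability laws on such maps by $\pi_i(m)=\prod_sQ_i(s,m(s))$. Since $\B(\chi\xi)\le\chi\B(\xi)$ for $\chi\in[0,1]$, the bounds on mean levels and \eqref{eq:tent} give, for all $x\in\R^2$,
\begin{equation}\label{eq:embed}
\sum_m\pi_1(m)\B(\Gamma_m(x))\le\Psi_\Delta(\B(x)),\quad
\sum_m\pi_2(m)\B(\Gamma_m(x))\le\psi(\B(x)).
\end{equation}

Take $f_1=0$ and $\sigma=0$. For each $m$ with $\pi_1(m)>0$, take a Poisson process of rate $\pi_1(m)/\Delta$ with $\rho_m(x)=\Gamma_m(x)-x$. Let $f_2(x,\varsigma)=\Gamma_\varsigma(x)$, where $\varsigma$ has law $\pi_2$. By \eqref{eq:embed},
\[
\mathcal L\B\le\big(\Psi_\Delta(\B)-\B\big)/\Delta=\phi(\B)
\]
on $\R^2$, and \eqref{eq:jump} holds as well. With $x_0=\xi_{(v_0,\bar\alpha,0)}$ and $X_u=\{\B\ge\bar\eta\}$, the function $\B$ is a CBC with the required data.

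The solution stays among the points $\xi_s$. It applies $Q_1$ at the ticks of a Poisson process of rate $1/\Delta$, and $Q_2$ at each jump. At its nodes, the environment selects the edge permitted for $(v_k,\B(x_k))$.

\emph{Step 4: the probability of safety.} Let $d$ be the largest number of flow edges on a path of $\mathcal G$. Let $E$ be the event that, for each $j\le d$, the number of ticks up to time $j\tau$ differs from $jN$ by at most $M^2$, and that no idle tick of the run sends the chain to $\dagger$. Among the first $dN+M^2$ ticks, at most $(2d+1)M^2$ are idle. Chebyshev's inequality and a union bound give
\[
\Pr(E^c)\le d^2N/M^4+(2d+1)M^2L\Delta=O(1/M),
\]
uniformly over the controller's selections.

On $E$, every flow period contains exactly $J$ working ticks. By induction on $k$, the node of the chain is then $v_k$ after $k$ transitions. Moreover, on $E$ a visit to a failed state makes the run unsafe. Indeed, a level reached at an original node is kept until the transition ends, and failed inner states exist only for continuous-time safety.

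Let $Z$ be the value of $\hat g$ along the chain, stopped at the first failed state. By \eqref{eq:super}, $Z$ is a bounded nonnegative supermartingale for any selections of the controller. A safe run in $E$ ends at a sink without having failed, so its final value of $Z$ is $1$. Hence
\[
\Pr(\text{safe})\le\hat g_{v_0}(\bar\alpha)+\Pr(E^c).
\]
By \eqref{eq:conv}, the right side is at most $1-\delta^*+\epsilon$ for large $M$.
\end{proof}

\begin{remark}\label{rem:compare}
Two constants in \cite{LSF} need correction before a comparison. For $\kappa_1>0$, the term $e^{-\kappa_1\tau}\tau\gamma_1$ in its Lemma 4.2 and Theorem 4.3 should be $\gamma_1(1-e^{-\kappa_1\tau})/\kappa_1$. This larger number equals $\EE x(\tau)^2$ for $\mathsf dx=-\frac{\kappa_1}2x\,\mathsf dt+\sqrt{\gamma_1}\,\mathsf d\mathbb W_t$ and $x(0)=0$. Also, $\beta_{\bar\alpha}$ should be $1$ in the third case of that theorem, since the counter starts at zero. By Theorem~\ref{thm:main}(b), the corrected bound is at least the sampled value of $\delta^*$ for $\mathcal G_{\mathcal T}$. The same holds for every other bound that is valid for this augmented system and uses only the same data.
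\end{remark}

\begin{remark}
If the jump sequence is unknown but fixed in advance, apply Theorem~\ref{thm:main} to each path from the root to a sink. The sharp bound is then the largest of the resulting values.
\end{remark}

\section{Computation of ACBC}\label{sec:comp}

The recursion \eqref{eq:rec1}--\eqref{eq:rec2} involves functions of one variable, whatever the dimension of $\Sigma$. For a fixed graph and fixed data, using $N$ steps per flow edge changes $\delta^*$ by $O(N^{-1/2})$, by \eqref{eq:rate} and nonexpansiveness. In this section, we decide when $\delta^*<1$ and then solve the recursion for affine rates.

Let $\Phi_t$ be the flow of $\dot y=\phi(y)$. Each trajectory $t\mapsto\Phi_t(y)$ is monotone. Since $T_\Delta W\le W\circ\Psi_\Delta$ and Euler's method converges,
\begin{equation}\label{eq:det}
SW\le W\circ\Phi_\tau .
\end{equation}
The \emph{comparison orbit} along a path is obtained by applying $\Phi_\tau$ on flow edges and $\psi$ on jump edges.

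\begin{proposition}\label{prop:nontrivial}
Let $\psi$ be nondecreasing. Then $\delta^*<1$ if and only if the controller can select its edges so that the comparison orbit from $\bar\alpha$ is below $\bar\eta$ at every node, whatever the environment does.
\end{proposition}

\begin{proof}
We show by backward induction that $g_v(y)>0$ exactly when this is possible from $(v,y)$. Each $F_v$ is continuous and nonincreasing, so $g_v$ is positive precisely on an interval $[0,h)$, possibly empty. For $0<y'<h$ we have $W_v(y)\ge g_v(y')(1-y/y')_+$. Thus $W_v$ and $g_v$ are positive on the same set. It remains to prove that, for $y<\bar\eta$ and $W=W_{v'}$,
\[
SW(y)>0\iff W(\Phi_\tau(y))>0 .
\]
The forward implication is \eqref{eq:det}. For the converse, choose $y_0\in(y,\bar\eta)$ with $W(\Phi_\tau(y_0))>0$. Put $y_j=\Psi_\Delta^j(y_0)$ with $\Delta=\tau/N$. For some $c>0$ and all large $N$, we have $W(y_N)\ge c$. Then $y_N<\bar\eta$ and $W(u)\ge(c/\bar\eta)(y_N-u)_+$. The sequence $y_j$ is monotone, so it stays below $\bar\eta$ for $j\le N$. Also,
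\[
(y_{j+1}-\Psi_\Delta(u))_+\ge(1-L\Delta)(y_j-u)_+ ,
\]
and the right side is convex in $u$ and vanishes on $[\bar\eta,\infty)$. By induction, $T_\Delta^NW(y)\ge(c/\bar\eta)(1-L\Delta)^N(y_0-y)$. This lower bound has a positive limit.
\end{proof}

From now on the rates are those in \eqref{eq:affine}, so that $\Phi_t(y)=e^{-\kappa_1t}y+\gamma_1\int_0^te^{-\kappa_1s}\mathsf ds$ for all real $t$ and $y$. Set $h_v=\bar\eta$ at sinks. For $e=(v,v')$, define backwards
\[
h_e=\begin{cases}\min\{b,\Phi_{-\tau}(h_{v'})\}&\text{(flow)},\\(h_{v'}-\gamma_2)/\kappa_2&\text{(jump)},\end{cases}
\qquad h_v=\min\Big\{\bar\eta,\min_{e=(v,\cdot)}h_e\Big\}.
\]
When these thresholds are all positive, put $p_e=1-\gamma_2/h_{v'}$ on jump edges and $p_e=P(h_{v'})$ on flow edges, where
\[
P(h)=\exp\Big(-\int_0^\tau\frac{\gamma_1\,\mathsf ds}{\min\{b,\Phi_{-s}(h)\}}\Big).
\]
Let $w_v=1$ at sinks, and $w_v=\min_{e=(v,v')}p_ew_{v'}$ elsewhere.

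\begin{theorem}\label{thm:affine}
Let the rates be as in \eqref{eq:affine}, and let all choices belong to the environment. If $\bar\alpha\ge h_{e_0}$, then $\delta^*=1$. Otherwise all thresholds are positive, $W_v(y)=w_v(1-y/h_v)_+$, and
\begin{equation}\label{eq:formula}
\delta^*=1-\Big(1-\frac{\bar\alpha}{h_{e_0}}\Big)\min_{\mathsf p}\prod_{e\in\mathsf p}p_e ,
\end{equation}
where $\mathsf p$ ranges over the paths from the root to a sink.
\end{theorem}

\begin{proof}
Write $[w,h](y)=w(1-y/h)_+$ for $h>0$. For $a\in(0,\infty]$,
\begin{equation}\label{eq:hinge}
C_a\big(\min_i[w_i,h_i]\big)=\big[\min_iw_i,\ \min\{a,\min_ih_i\}\big].
\end{equation}
Indeed, the right side is a convex minorant of the truncated minimum. The two agree at $0$ and from the new threshold on, so no convex minorant is larger. Next, let $\Psi$ be affine and increasing with $\Psi(0)\ge0$. Then $[w,h]\circ\Psi$ equals $[w(1-\Psi(0)/h),\Psi^{-1}(h)]$ if $\Psi^{-1}(h)>0$, and is zero otherwise. This settles jump edges.

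For a flow edge, let $0<h\le\bar\eta$ and $h^{(j)}=\min\{b,\Psi_\Delta^{-j}(h)\}$. If the backward orbit of $h$ exceeds $b$, then $\Psi_\Delta^{-1}(b)>b$. Hence $h^{(j+1)}=\min\{b,\Psi_\Delta^{-1}(h^{(j)})\}$ in all cases. It follows that
\[
T_\Delta^N[w,h]=\Big[w\prod_{j<N}\big(1-\Delta\gamma_1/h^{(j)}\big),\ h^{(N)}\Big]
\]
if $h^{(N)}>0$, and $T_\Delta^N[w,h]=0$ otherwise. Let $N\to\infty$ with $\Delta=\tau/N$. If $\Phi_{-\tau}(h)>0$, we get $S[w,h]=[wP(h),\min\{b,\Phi_{-\tau}(h)\}]$. Otherwise $S[w,h]=0$ by \eqref{eq:det}.

Backward induction with \eqref{eq:hinge} now gives $F_e=[p_ew_{v'},h_e]$ when $h_e>0$, and $F_e=0$ when $h_e\le0$. A nonpositive threshold makes all preceding thresholds nonpositive, including $h_{e_0}$. Evaluating $F_{e_0}$ at $\bar\alpha$ completes the proof.
\end{proof}

The recursions for $h_v$ and $w_v$ visit each edge once. We next apply them to the graphs $\mathcal G_{\mathcal T}$, whose bounds we denote by $\delta^*_{\mathcal T}$. Put
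\begin{gather*}
h^\circ=\min\{\bar\eta,\Phi_{-q_2\tau}(\bar\eta)\},\qquad a^\circ=\min\{\bar\eta,(h^\circ-\gamma_2)/\kappa_2\},\\
\ell_z=\min\big\{\bar\eta,\ \Phi_{-(q_1-z)_+\tau}(a^\circ),\ \Phi_{-(q_2-z)\tau}(a^\circ)\big\},\qquad1\le z\le q_2 .
\end{gather*}

\begin{theorem}\label{thm:dwell}
Let the rates be as in \eqref{eq:affine}, with $\bar\alpha+\gamma_1+\gamma_2>0$. For either notion of safety, $\delta^*_{\mathcal T}<1$ holds for all $\mathcal T$ if and only if
\begin{equation}\label{eq:dwell}
\bar\alpha<h^\circ\quad\text{and}\quad\kappa_2\Phi_{q\tau}(h^\circ)+\gamma_2\le h^\circ\quad\text{for }q\in\{q_1,q_2\}.
\end{equation}
In that case, $(1-\delta^*_{\mathcal T})/\vartheta^{\mathcal T}$ stays between two positive constants, where
\[
\vartheta=\min_{q_1\le q\le q_2}\Big[\Big(1-\frac{\gamma_2}{h^\circ}\Big)\prod_{z=1}^qP(\ell_z)\Big]^{1/(q+1)} .
\]
\end{theorem}

\begin{proof}
A level $y\ge0$ stays below $\bar\eta$ during $q_2$ flows exactly when $y<h^\circ$. Let $G_q=\psi\circ\Phi_{q\tau}$ for $q_1\le q\le q_2$. By Proposition~\ref{prop:nontrivial}, all $\delta^*_{\mathcal T}$ are below one exactly when $\bar\alpha$ and all its images under compositions of the $G_q$ are below $h^\circ$.

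Each $G_q$ is strictly increasing, and $G_q(h^\circ)$ is monotone in $q$. Thus \eqref{eq:dwell} makes $[0,h^\circ)$ invariant under all $G_q$, which proves sufficiency. Conversely, $\bar\alpha<h^\circ$ is necessary. Suppose that it holds and that $G_q(h^\circ)=\lambda h^\circ$ with $\lambda>1$. Since $G_q$ is affine and $G_q(0)\ge0$, we have $G_q(y)\ge\lambda y$ on $[0,h^\circ]$. As $G_q(\bar\alpha)>0$, the iterates of $\bar\alpha$ leave $[0,h^\circ)$. This proves necessity.

Now assume \eqref{eq:dwell}. The threshold $h_v$ is the supremum of the levels from which all comparison orbits starting at $v$ stay below $\bar\eta$. By the invariance above, $h_{(k,0)}=h^\circ$ for $k\le\mathcal T-q_2$. Let $z\ge1$ and $k\le\mathcal T-2q_2$. Considering the time of the next jump, $h_{(k,z)}$ is the minimum of $\bar\eta$ and the numbers $\Phi_{-(q-z)\tau}(a^\circ)$ with $\max\{q_1,z\}\le q\le q_2$. By monotonicity in time, this minimum is $\ell_z$.

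Hence, away from the last $2q_2$ edges, a cycle of $q$ flows and one jump contributes the factor $(1-\gamma_2/h^\circ)\prod_{z\le q}P(\ell_z)$ to \eqref{eq:formula}. Every path consists of such cycles and a bounded number of further edges. The factors $p_e$ and $1-\bar\alpha/h_{e_0}$ take finitely many positive values as $\mathcal T$ varies. Every path therefore contributes at least a constant times $\vartheta^{\mathcal T}$. Repeating a minimizing cycle gives the matching upper bound.
\end{proof}

\begin{remark}
If $\gamma_1+\gamma_2>0$, then $G_q(0)>0$, so \eqref{eq:dwell} forces $\kappa_2e^{-\kappa_1q\tau}<1$ for all admissible $q$. This is condition (4.8) of \cite{LSF}. It is thus necessary for a nontrivial guarantee on all horizons, but Theorem~\ref{thm:affine} does not need it on a given horizon.
\end{remark}

\section{Case Study}

We first take the three sets of constants in \cite[Section 6]{LSF} as given data, with $\tau=0.1$, $q_1=1$, $q_2=7$ and $\mathcal T=100$ transitions. We require safety in continuous time. Condition \eqref{eq:dwell} holds in each case. All thresholds, including those within flows, lie in $[\underline h,\bar\eta]$, where $\underline h=4.4$, $4.596$ and $4.196$, respectively.

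A path has at most $50$ jumps, the alternating path has exactly $50$, and $\gamma_2\ge\tau\gamma_1$. By \eqref{eq:formula}, $1-\delta^*$ therefore lies between the values of
\[
(1-\bar\alpha/h)(1-\gamma_2/h)^{50}e^{-50\tau\gamma_1/h}
\]
at $h=\underline h$ and $h=\bar\eta$. This determines $\delta^*$ to the precision shown below. The bounds reported in \cite{LSF} concern sampled safety only.

\begin{center}
\begin{tabular}{cccccccc}
\toprule
$\bar\alpha$&$\bar\eta$&$\kappa_1$&$\kappa_2$&$\gamma_1$&$\gamma_2$&bound in \cite{LSF}&$\delta^*$\\
\midrule
$0.13$&$4.4$&$0.01$&$0.99$&$0.0015$&$0.0012$&$0.056$&$0.044$\\
$0.12$&$4.6$&$0.04547$&$1.00001$&$0.0025$&$0.003$&$0.088$&$0.060$\\
$0.16$&$4.2$&$-0.0005$&$0.98$&$0.003$&$0.003$&$0.106$&$0.075$\\
\bottomrule
\end{tabular}
\end{center}

The gain can be arbitrarily large. Let $\bar\alpha=\gamma_1=0$, $\kappa_1>0$ and $\kappa_2<1$, and let $\gamma_2>0$ be small. Then every $h_v$ equals $\bar\eta$, and
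\[
\delta^*_{\mathcal T}=1-(1-\gamma_2/\bar\eta)^{\lfloor\mathcal T/(q_1+1)\rfloor}.
\]
The bound of \cite{LSF} has the exponent $\mathcal T$ instead. When $q_1+1$ divides $\mathcal T$, the ratio of the two bounds tends to $q_1+1$ as $\gamma_2\to0$.

Next, we show the effect of adaptive jump times. Let $\bar\eta=1$, $\bar\alpha=\kappa_1=\gamma_2=0$, $\gamma_1\tau=1/4$, $\kappa_2=2$, $q_1=1$ and $q_2=\mathcal T=2$. These constants are outside the cases covered in \cite{LSF}. Each of the two paths, taken alone, has the sharp bound $1/2$. At the node $(1,1)$, however, the jump edge gives $h_v=1/2$ and the flow edge gives $w_v=3/4$. Since $p_{e_0}=1/2$, we get $\delta^*=5/8$. Maximizing a fixed-sequence bound over all sequences is therefore not valid for the augmented system.

Finally, we consider a nonlinear rate. Let $\mathcal G$ be a path of flow edges of total duration $\theta>1$. Take $\bar\eta=1$, $\bar\alpha=e^{-\theta}$ and $\phi(y)=\min\{y,1/\theta\}$. Here $\Psi_\Delta$ is concave and $\Psi_\Delta(y)\ge y$, so $T_\Delta W=W\circ\Psi_\Delta$ throughout the recursion. Thus
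\[
\delta^*=\Phi_\theta(\bar\alpha)=(1+\ln\theta)/\theta ,
\]
which tends to zero as $\theta\to\infty$. Any affine majorant of $\phi$ dominates $cy+(1-c)/\theta$ for some $c\in[0,1]$. Its comparison orbit at time $\theta$ is therefore at least
\[
e^{-(1-c)\theta}+(1-c)(1+c\theta/2)\ge1/e .
\]
Indeed, the first term is at least $1/e$ if $c\ge1-1/\theta$, and the second is at least $1/2$ otherwise. By \eqref{eq:det} and Theorem~\ref{thm:main}(b), no bound based only on one affine majorant of $\phi$ can be smaller than $1/e$.

\section{Conclusion}

We determined the best finite-horizon safety guarantee implied by the levels and Lipschitz rates of a CBC, for SHSs whose jumps occur at sampling instants. The guarantee comes from an ACBC built by a one-dimensional recursion, and planar systems approach it. For affine rates and jumps selected by the environment, we obtained an explicit formula, the exact dwell-time condition and the exact decay rate. Our extremal systems use fast Poisson processes, large Lipschitz constants and non-additive jump noise. Finding the sharp bound when these features are restricted remains open.

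\end{document}
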